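# Genetic Drift in Multivariate EDAs: Large Populations Need Not Protect Neutral or Preferred Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a univariate estimation of distribution algorithm (EDA), a large population protects every bit position. With selection size $\mu$, the frequency of a neutral bit needs $\Omega(\mu)$ iterations to leave $[\frac14,\frac34]$, and a bit that weakly prefers a one falls no faster. We ask which dependencies the model can contain before these guarantees are lost.

For a fixed chordal dependency graph, we show that they persist, up to an explicit bottleneck term, exactly at the positions whose neighbors form a clique. At any other position, a neutral frequency can leave $[\frac14,\frac34]$ after $\frac12\log_2\mu+O(1)$ iterations with probability about $0.41$. We determine the limit law of this jump.

For the EDA that learns a dependency forest with the BIC score, we construct a monotone function with a unique optimum on which a frequency is absorbed in $0$ after $\mathrm{polylog}(\mu)$ iterations. With probability $1-o(1)$, this EDA never samples the optimum, whereas the univariate algorithm with the same parameters finds it in linearly many iterations. In dimension $D$, such a function exists for every $\mu$ between $D^{13}$ and $\exp(D^{1/12})$.

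## 1 Introduction

An EDA optimizes a function by sampling from a probabilistic model and refitting the model to the better samples. Univariate EDAs, such as the univariate marginal distribution algorithm (UMDA) [13], treat the bit positions as independent. Multivariate EDAs model dependencies along a graph, which is either given, as in the factorized distribution algorithm [12], or learned, as in dependency-tree EDAs [2].

The *frequency* of a position is its probability of being sampled as a one. It can reach $0$ or $1$ although the fitness gives no reason for this. Doerr and Zheng [7] determined the speed of this *genetic drift* for univariate EDAs. For the UMDA that selects $\mu$ of $\lambda$ samples, they give two guarantees.

- The frequency of a neutral position stays within $\gamma$ of $\frac12$ for $T$ iterations with probability at least $1-2\exp(-\gamma^2\mu/(2T))$.
- The frequency of a position that weakly prefers a one stochastically dominates a neutral frequency, and the same bound holds for its downward deviations.

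Neither statement depends on how the fitness treats the other bits. This is why they yield a general rule for choosing $\mu$. We ask which dependency structures preserve this rule.

Among the **previous works**, the guarantees have been extended to general univariate update rules [5] and to multi-valued variables [3]. The closest multivariate result we know is due to Shapiro [14]. He showed that on a *flat* landscape a broad class of maximum-likelihood EDAs loses variance at the same rate as the UMDA. Zhang and Mühlenbein [15] proved convergence for infinite populations whose model reproduces the selected distribution exactly. The bivariate algorithm MIMIC was studied experimentally in [6, 10], and [3] notes the lack of proven runtime guarantees for multivariate EDAs. In population genetics, a neutral allele that follows a linked selected allele is said to hitchhike [11]. In our examples, the associations responsible are amplified by the model fit itself.

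**Our results:** For a fixed chordal graph, the tail bounds extend to every position whose neighbors form a clique (Theorem 2). The only new term accounts for neighbor configurations that have been rare. At every other position this extension is false (Theorem 3). There, a neutral frequency can jump at time $\frac12\log_2\mu+O(1)$ to a value distributed as $|W_1|/(|W_0|+|W_1|)$, with $W_0,W_1$ independent standard normal variables.

Our main result, Theorem 6, concerns learned graphs. The Chow–Liu EDA, with or without a complexity penalty, can drive a bit that weakly prefers a one to frequency $0$ in polylogarithmic time. With the BIC penalty, it fails in this way on a monotone function that the UMDA solves efficiently.

Section 2 defines the algorithms and Section 3 collects notation and tools. Sections 4 and 5 treat fixed graphs, Section 6 treats learned forests, and Section 7 discusses the consequences.

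## 2 The Graphical-Model EDA Framework

We maximize $f:\{0,1\}^D\to\mathbb R$ with parameters $\lambda>\mu$. The initial model $P_0$ is uniform. Iteration $t\ge1$ has three steps.

1. Sample $\lambda$ individuals independently from $P_{t-1}$.
2. Select the $\mu$ best, breaking ties uniformly at random. Let $\hat Q_t$ be their empirical distribution.
3. Choose a chordal graph $G_t$ on the positions. Order its vertices so that the earlier neighbors $\mathrm{pa}(i)$ of each $i$ form a clique, and set
$$P_t(x)=\prod_i\hat Q_t(x_i\mid x_{\mathrm{pa}(i)}).$$

As in the analysis of [7], we use no margins, so the frequencies $0$ and $1$ are absorbing.

We need the following standard facts [9]. The distribution $P_t$ is well defined, does not depend on the order, and agrees with $\hat Q_t$ on every clique. Two positions separated in $G_t$ by a set $S$ are independent under $P_t$ given $x_S$. A vertex is *simplicial* if its neighbors form a clique, and such a vertex can be placed last in the order.

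The *$G$-EDA* uses a fixed graph $G_t=G$. For the empty graph it is the UMDA.

The *forest EDA with penalty $\tau\ge0$* chooses a forest $G_t$ of maximum total weight, with ties broken arbitrarily. The edge $ij$ has weight $\mu\hat I_t(i,j)-\tau$, where $\hat I_t$ is mutual information under $\hat Q_t$ in nats. The choice $\tau=0$ is the Chow–Liu rule [4]. The choice $\tau=\frac12\ln\mu$ is the BIC score, used for EDAs in [8].

## 3 Notation and Tools

We follow one position $v$ and write $p_t=P_t(x_v=1)$. It is *neutral* if $f$ does not depend on $x_v$. It *weakly prefers a one* if changing $x_v$ from $0$ to $1$ never decreases $f$. We call $f$ *monotone* if all positions weakly prefer a one. Asymptotic statements refer to $\mu\to\infty$, and
$$L=\ln\mu,\qquad \eta=\sqrt{L/\mu}.$$

We use a standard order-statistics description of selection.

**Lemma 1.** *There is a random variable $Z_t\in(0,1)$ such that, given the past and $Z_t$, the selected individuals are independent samples from $Q_t=P_{t-1}w_t/Z_t$. Here $w_t(x)$ equals $1$, $u_t$ or $0$ according to whether $f(x)$ is above, at or below a threshold $F_t$. The numbers $F_t$ and $u_t\in(0,1]$ are determined by*
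$$P_{t-1}(f>F_t)+u_tP_{t-1}(f=F_t)=Z_t,\qquad P_{t-1}(f=F_t)>0.$$
*Moreover, $\Pr[|Z_t-\mu/\lambda|>\eta]\le2/\mu$.*

*Proof.* Cut $[0,1]$ into intervals whose lengths are the probabilities of the fitness values, best first. Give each sample an independent uniform key in $[0,1]$, and draw it from $P_{t-1}$ conditional on the fitness value that its key indicates. Selection keeps the $\mu$ smallest keys. Let $Z_t$ be the next smallest key. Given $Z_t$, the selected keys, in random order, are independent and uniform in $[0,Z_t]$. The last claim is Hoeffding's inequality for the number of keys below $\mu/\lambda\pm\eta$. ∎

For $X\sim\mathrm{Bin}(N,q)$, the Chernoff bound states that
$$\Pr[N\,\mathrm{KL}(X/N\,\|\,q)\ge a]\le2e^{-a}.\tag{1}$$
Since $\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$, each event $E$ satisfies
$$\Big|\sqrt{\hat Q_t(E)}-\sqrt{Q_t(E)}\Big|\le\eta\tag{2}$$
with probability at least $1-2/\mu$. Inequality (2) gives $|\hat Q_t(E)-Q_t(E)|\le2\eta$. If it holds for $E$ and $E'\cap E$, and $Q_t(E)\ge4\eta^2$, then also
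$$\frac{\hat Q_t(E)}{Q_t(E)}-1\quad\text{and}\quad\hat Q_t(E'\mid E)-Q_t(E'\mid E)\quad\text{are}\quad O\Big(\frac{\eta}{\sqrt{Q_t(E)}}\Big).\tag{3}$$

## 4 Lower Bounds for Simplicial Positions

Consider the $G$-EDA, and let $v$ have $d$ neighbors. The *context* $\xi\in\{0,1\}^d$ of an individual is its restriction to these neighbors. Let $N_t(\xi)$ count the selected individuals of iteration $t$ with context $\xi$.

If a context is reduced to one individual and later takes over, it carries that individual's value of $x_v$ along. We account for such bottlenecks as follows. Given $N\ge1$, let $\alpha_t$ be the fraction of the selected individuals of iteration $t$ whose context satisfies $N_s(\xi)<N$ for some $s\in[1..t]$.

**Theorem 2.** *Let $v$ be simplicial in $G$ and weakly prefer a one. For all $\gamma>0$, $N\ge1$ and $T\in\mathbb N$,*
$$\Pr\big[\forall t\in[1..T]:\ p_t\ge\tfrac12-\gamma-\tfrac12\alpha_t\big]\ge1-2^d\exp\Big(-\frac{2\gamma^2N}{T}\Big).$$
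*If $v$ is neutral, the symmetric bound holds for upward deviations.*

*Proof.* Fix $\xi$, and let $q_0=\frac12$ and $q_t=\hat Q_t(x_v=1\mid\xi)$. Since $v$ can be sampled last, $q_{t-1}$ is the probability under $P_{t-1}$ of $x_v=1$ given *all* other bits, whenever these have context $\xi$.

Condition on the past, on $Z_t$, and on all bits other than $v$ of the selected individuals. By Lemma 1, their bits at $v$ are independent. As $w_t$ is nondecreasing in $x_v$, each of those with context $\xi$ is one with probability at least $q_{t-1}$. If $N_t(\xi)\ge N$, Hoeffding's lemma therefore gives, for $\theta>0$,
$$E\big[e^{-\theta(q_t-q_{t-1})}\big]\le e^{\theta^2/(8N)}.$$

From the first iteration with $N_t(\xi)<N$ on, freeze $q_t$ at its previous value. Then $\exp(-\theta(q_t-\frac12)-t\theta^2/(8N))$ is a nonnegative supermartingale. By the maximal inequality with $\theta=4\gamma N/T$, the frozen process reaches $\frac12-\gamma$ by time $T$ with probability at most $\exp(-2\gamma^2N/T)$.

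If this happens for none of the $2^d$ contexts, then $p_t\ge(1-\alpha_t)(\frac12-\gamma)\ge\frac12-\gamma-\frac12\alpha_t$. For neutral $v$, exchange the roles of zero and one. ∎

For $d=0$ and $N=\mu$ we have $\alpha_t=0$, and we recover the tail bounds of [7] for the UMDA. Simplicial vertices play a similar role in the collapsibility of contingency tables [1].

## 5 Logarithmic Drift Times for All Other Positions

Now let $G$ be fixed and let $v$ have two non-adjacent neighbors $a$ and $b$. Choose a set $S$ of other positions such that $S\cup\{v\}$ separates $a$ from $b$. We can always take all other positions, and in a forest we can take $S=\emptyset$. Define
$$f(x)=\mathbf 1[x_a=x_b\text{ and }x_i=1\text{ for all }i\in S].$$
The position $v$ is neutral. For $S=\emptyset$, this is one block of the function EqualBlocksOneMax from [6].

**Theorem 3.** *Run the $G$-EDA on $f$ with $\lambda\ge3\cdot2^{|S|}\mu$, and let $t^*=\lceil\frac12\log_2\mu\rceil$. For every $\varepsilon>0$ there is an $r\in\mathbb N$ such that the following hold for all large $\mu$.*

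*(a) With probability at least $1-\varepsilon$, we have $|p_t-\frac12|\le\varepsilon$ for all $t\le t^*-r$.*

*(b) For all $x\in(0,1)$,*
$$\Big|\Pr[p_{t^*+r}\le x]-\frac2\pi\arctan\frac{x}{1-x}\Big|\le\varepsilon.$$

*(c) If $S$ contains all other neighbors of $v$ and $N=\mu/L$, then with probability at least $1-\varepsilon$ we have $\alpha_t=0$ for all $t\le t^*+r$.*

*Proof.* We have $P_0(f=1)=2^{-|S|-1}$. Suppose that all individuals selected in iteration $t$ have fitness $1$. Then $x_S$ is constant under $P_t$, and $x_a,x_b$ are independent and identically distributed given $x_v$. Hence $P_t(f=1)\ge\frac12$.

So each iteration produces at least $1.5\mu$ samples of fitness $1$ in expectation. At the cost of an event of probability $O(L)e^{-\Omega(\mu)}$, we may analyze the process in which always $Q_t=P_{t-1}(\,\cdot\mid f=1)$.

Define $\zeta_t=\ln\frac{p_t}{1-p_t}$. For $j\in\{0,1\}$, define $\theta_{j,t}$ by $P_t(x_a=1\mid x_v=j)=\frac12(1+\tanh\theta_{j,t})$. Under $Q_t$, the four values of $(x_v,x_a)$ have probabilities proportional to
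$$P_{t-1}(x_v=j)\,(1\pm\tanh\theta_{j,t-1})^2 .$$
With $\varphi(x)=\ln(1+\tanh^2x)\le x^2$, this gives
$$\theta_{j,t}=2\theta_{j,t-1}+e_{j,t},\qquad\zeta_t=\zeta_{t-1}+\varphi(\theta_{1,t-1})-\varphi(\theta_{0,t-1})+e'_t,\tag{4}$$
where $e_{j,t}$ and $e'_t$ are the errors from replacing $Q_t$ by $\hat Q_t$.

With probability $1-o(1)$, inequality (2) holds for the four values in all iterations up to $t^*+r$. If $|\theta_{0,t-1}|$, $|\theta_{1,t-1}|$ and $|\zeta_{t-1}|$ are bounded by a constant, then the four probabilities are $\Omega(1)$, and so the errors are $O(\eta)$.

**The initial noise.** Let $t'=\lfloor\frac14\log_2\mu\rfloor$. By induction, $\theta_{j,t}=O(2^t\eta)=o(1)$ and $\zeta_t=o(1)$ for $t\le t'$. Put
$$W_j=\sqrt\mu\,2^{-t'}\theta_{j,t'}=\sum_{s\le t'}2^{-s}\sqrt\mu\,e_{j,s}.$$
In these iterations the four probabilities are $\frac14+o(1)$. Fix $s_0$ and apply the multinomial central limit theorem successively to the iterations $s\le s_0$. It shows that the variables $\sqrt\mu\,e_{j,s}$ converge jointly to independent centered normal variables of variance $2$.

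By Hoeffding's inequality, with probability $1-O(e^{-s_0})$ we have $\sqrt\mu\,|e_{j,s}|=O(s)$ for all $s_0<s\le t'$. These terms then contribute $O(s_02^{-s_0})$. Letting $s_0$ grow shows that $(W_0,W_1)$ converges in law to a pair of independent $\mathcal N(0,\frac23)$ variables.

**The amplification.** Fix $M$ and suppose that $|W_0|,|W_1|\le M$. Induction with (4) gives, for $t'\le t\le t^*+r$,
$$\theta_{j,t}=2^t\mu^{-1/2}\big(W_j+O(2^{-t'}\sqrt L)\big),\qquad|\zeta_t|\le4^t\mu^{-1}(M+1)^2+o(1).\tag{5}$$
The induction closes because these quantities are bounded by a constant depending only on $M$ and $r$.

The bound on $\zeta_t$ proves (a), on choosing first $M$ and then $r$ large. In the setting of (c), only two contexts occur. By (5), both keep $\Omega(\mu)$ individuals, which proves (c).

For (b), let $Y_j=2^{t^*+r}\mu^{-1/2}W_j$. Since $\varphi$ is Lipschitz, (4) and (5) give
$$\zeta_{t^*+r}=\sum_{i\ge1}\big(\varphi(2^{-i}Y_1)-\varphi(2^{-i}Y_0)\big)+o(1).$$
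By the identity $1+\tanh^2x=2\tanh x/\tanh2x$, the sum $\sum_{i\ge1}\varphi(2^{-i}Y)$ telescopes to $\ln(Y\coth Y)$. Thus
$$\frac{p_{t^*+r}}{1-p_{t^*+r}}=(1+o(1))\,\frac{|W_1|}{|W_0|}\cdot\frac{\coth|Y_1|}{\coth|Y_0|}.$$
As $|Y_j|\ge2^r|W_j|$, for large $r$ the last factor is arbitrarily close to $1$ with probability arbitrarily close to $1$. Finally, $W_1/W_0$ converges to a standard Cauchy variable, whose absolute value has distribution function $\frac2\pi\arctan$. ∎

The neutral frequency thus leaves $[\frac14,\frac34]$ in logarithmic time with probability about $\frac4\pi\arctan\frac13\approx0.41$. By (c), no bottleneck is involved, so the bound of Theorem 2 would make this probability $o(1)$. Hence **the conclusion of Theorem 2 holds for all admissible $f$, $\mu$ and $\lambda$ if and only if $v$ is simplicial.**

## 6 Bit Positions with Preference: Failure of Domination

A structure learner would avoid the previous example by joining $a$ and $b$. We now give an example in which the learner itself chooses the harmful graph.

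We need two lemmas. For two bits with joint probabilities $q_{00},\dots,q_{11}$, let $I$ be their mutual information, $\rho$ their correlation coefficient, $V,V'$ their variances, and $\psi=\ln\frac{q_{11}q_{00}}{q_{10}q_{01}}$. We set $\rho=0$ if one of the bits is constant.

**Lemma 4.** *(a) As $\psi\to0$, uniformly in the marginals, $I=(\frac12+o(1))\rho^2$ and $\rho^2=(1+o(1))\psi^2VV'$.*

*(b) Suppose that (2) holds for all events depending on $x_i,x_j$, and that $Q_t(x_i=1)\in[\frac13,\frac23]$. Then $\hat I_t(i,j)=O(\rho^2+\eta^2)$, where $\rho$ refers to $Q_t$.*

*(c) If $x_i,x_j$ are independent under $Q_t$, then $\Pr[\mu\hat I_t(i,j)\ge L/2]\le4\mu^{-1/4}$.*

*Proof.* Let $r$ be the ratio of the joint law to the product of its marginals. Under that product, $I=E[r\ln r-r+1]$ and $\rho^2=E[(r-1)^2]$. In particular, $I\le\rho^2$.

(a) We have $|\ln r|\le|\psi|$, so Taylor expansion gives the first claim. The covariance is $q_{10}q_{01}(e^\psi-1)=(1+o(1))\psi VV'$, which gives the second.

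(b) Let $q$ be the probability of the rarer value of $x_j$, and let $\Delta=Q_t(x_i=1\mid x_j=1)-Q_t(x_i=1\mid x_j=0)$. Then $\rho^2=\Theta(q\Delta^2)$, and the empirical values satisfy $\hat I_t(i,j)=O(\hat q\hat\Delta^2)$. If $q<4\eta^2$, then $\hat q\le9\eta^2$. Otherwise $\hat q=O(q)$ and $\hat\Delta=\Delta+O(\eta/\sqrt q)$ by (3).

(c) Condition on the selected bits at position $j$, and let $N_b$ of them have value $b$. Then
$$\mu\hat I_t(i,j)\le\sum_{b\in\{0,1\}}N_b\,\mathrm{KL}\big(\hat Q_t(x_i=1\mid x_j=b)\,\big\|\,Q_t(x_i=1)\big).$$
Apply (1) with $a=L/4$ to both terms. ∎

The next lemma uses the square-root potential of Doerr and Zheng.

**Lemma 5.** *Let $(X_t)$ be the Markov chain with $X_{t+1}\sim\mathrm{Bin}(\mu,X_t/\mu)$. If $X_0\le T\le\mu/2$, then $\Pr[X_T>0]\le33\sqrt{X_0/T}$.*

*Proof.* By [7, Lemma 4], for $x'\ge0$ and $x>0$,
$$\sqrt{x'}\le\sqrt x+\frac{x'-x}{2x^{1/2}}-\frac{(x'-x)^2}{8x^{3/2}}+\frac{(x'-x)^3}{16x^{5/2}}.$$
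Given $X_t=x\in[1,T]$, the next state has mean $x$, variance $x(1-x/\mu)$, and third central moment at most this variance. Hence $\sqrt{X_t}$ decreases in expectation by at least $(1-x/\mu)/(16\sqrt x)\ge1/(32\sqrt T)$.

By optional stopping, the chain leaves $[1,T]$ in expected time at most $32\sqrt{X_0T}$. So it has not left by time $T$ with probability at most $32\sqrt{X_0/T}$. Being a nonnegative martingale, it ever exceeds $T$ with probability at most $X_0/T$. ∎

**The function.** Let $\lambda=\Lambda\mu$ for a fixed integer $\Lambda\ge4$. Choose $\ell$ such that $s:=\Lambda/2^{\ell+2}\in(\frac5{16},\frac58]$. For odd $k$, put
$$\beta=2^{-k}\binom{k-1}{(k-1)/2},\qquad\delta=\frac{2(1-s)}{2+s}\,\beta .$$
By Stirling's formula, $k\ln(1+2\delta)=\kappa\sqrt k+O(1)$ for a constant $\kappa>0$. We can therefore choose an odd $k$ with
$$k=\Theta(L^2),\qquad\delta=\Theta(1/L),\qquad(1+2\delta)^{-k}=\Theta(L^{11}/\mu).\tag{6}$$

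From now on we identify positions with their bits. An individual consists of *gate* bits $h\in\{0,1\}^\ell$ and $g\in\{0,1\}^2$, blocks $z\in\{0,1\}^k$ and $y\in\{0,1\}^n$, and the bit $v$. Let $\sigma=(z,y,v)$, and define
$$f=\begin{cases}0&\text{if }h\ne1^\ell,\\ \max\{v,\mathrm{maj}(z)\}&\text{if }h=1^\ell\text{ and }g\ne11,\\ 2+\mathrm{LO}(\sigma)&\text{if }h=1^\ell\text{ and }g=11.\end{cases}$$
Here $\mathrm{maj}$ is the majority bit and $\mathrm{LO}$ counts leading ones. The function $f$ is monotone, and the all-ones string is its only optimum. Let $f_0$ be the monotone variant with $n=0$ and $\sigma=z$.

The idea is as follows. In the first iteration, individuals with $v=0$ tend to survive through a majority of ones in $z$. Each $z_i$ then has frequency $\frac12+\delta$ among them. The learned forest treats these $k$ small advantages as independent, and so overrates the chance of $z=1^k$ given $v=0$ by a factor of order $(1+2\delta)^k$. Later selection for $z=1^k$ turns this error into a loss of individuals with $v=1$.

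**Theorem 6.** *Let $\lambda=\Lambda\mu$ for a fixed integer $\Lambda\ge4$. Each of the following statements holds with probability $1-o(1)$.*

*(a) Let $D^{13}\le\mu\le\exp(D^{1/12})$, and choose $n$ so that $f$ has $D$ bits. The forest EDA with $\tau=\frac12\ln\mu$ reaches $p_t=O(L^{11}/\mu)$ within $O(L^2)$ iterations and $p_t=0$ within $O(L^{12})$ iterations. It never samples the optimum of $f$.*

*(b) For any given $\tau\in[0,\ln\mu]$, the forest EDA on $f_0$ satisfies the same two bounds on $p_t$.*

*(c) In the setting of (a), the UMDA samples the optimum of $f$ within $D+1$ iterations.*

*Proof.* Let $D$ be the number of bits, also in (b). Call a run *typical* if each of its first $2D$ iterations satisfies the following conditions.

- $|Z_t-1/\Lambda|\le\eta$. In particular, $Z_t<0.26$.
- Inequality (2) holds for all events depending on at most two bits.
- $\mu\hat I_t(i,j)<L/2$ for all pairs that are independent under $Q_t$.

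By Lemma 1, inequality (2) and Lemma 4(c), a run is typical with probability $1-O(D^3\mu^{-1/4})=1-o(1)$. We describe the course of a typical run.

Exchange arguments give three facts about a maximum-weight forest. It contains no edge of negative weight. It contains no edge that is strictly the lightest in a triangle. It contains every edge of positive weight that is strictly the heaviest at one of its endpoints. We may also assume that constant bits are isolated, since deleting their edges neither changes $P_t$ nor lowers the weight.

Put $A_c=\{f\ge2+c\}$ and $c_t=F_t-1$, with $f_0$ in place of $f$ in (b). If $F_t\ge2$, then
$$w_t=\mathbf 1[h=1^\ell,\ g=11]\;\sigma_1\cdots\sigma_{c_t-1}\,\big(u_t+(1-u_t)\sigma_{c_t}\big),\tag{7}$$
where the last factor is a constant if $F_t$ is the maximal fitness. This weight is a product of nondecreasing functions of single bits.

The weight $w_1$ will not involve $y$, and all later weights will have the form (7). By induction, in (a) each $y_i$ is therefore independent of all other bits under $Q_t$, and isolated in $G_t$. Until it occurs in a weight, its frequency is $\frac12\pm2t\eta=\frac12+o(1)$.

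**Step 1: The first model.** We have
$$P_0(f\ge2)=\frac s\Lambda\le\frac5{8\Lambda},\qquad P_0(f\ge1)=\frac{13s}{4\Lambda}>\frac{65}{64\Lambda}.$$
Hence $F_1=1$, $c_1=0$, and $s_1:=Q_1(g=11)=s+O(\eta)$.

Under $Q_1$ we have $h=1^\ell$. Given $g=11$, the pair $(v,z)$ is uniform. The other three values of $g$ are equally likely, and given any of them, $(v,z)$ is uniform subject to $\max\{v,\mathrm{maj}(z)\}=1$. So the event $B=\{g\ne11,\ v=0\}$ has probability $(1-s_1)/3$, and
$$Q_1(z_i=1\mid g,v)=\tfrac12+\beta\mathbf 1_B,\qquad Q_1(v=1)=\frac{4-s_1}6,\qquad Q_1(g_j=1)=\frac{1+2s_1}3.$$
In particular,
$$Q_1(z_i=1\mid v=1)=\tfrac12,\qquad Q_1(z_i=1\mid v=0)=\tfrac12+\delta+O(\eta).\tag{8}$$

For $X\in\{v,g_1,g_2\}$, we have $\mathrm{Cov}(z_i,X)=\beta Q_1(B)(E[X\mid B]-E[X])$. The squared correlation of $z_i$ and $X$ is thus a common factor $\Theta(\delta^2)$ times
$$\frac{4-s_1}{2+s_1}>1\quad\text{for }X=v,\qquad\frac{2s_1^2}{(1+2s_1)(1-s_1)}\le\frac{25}{27}+o(1)\quad\text{for }X=g_j.$$
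For $i\ne j$, the product $(z_i-\frac12)(z_j-\frac12)$ is invariant under complementing $z$. It therefore has mean zero also given $\mathrm{maj}(z)=1$, and so $\mathrm{Cov}(z_i,z_j)=-(\beta Q_1(B))^2=O(\delta^2)$.

All these bits have variance $\Omega(1)$, so the empirical correlations differ from the true ones by $O(\eta)$. By Lemma 4(a), the edge $z_iv$ has positive weight and is strictly the heaviest at $z_i$. It therefore lies in $G_1$.

Next, $Q_1(v=1\mid g_j=0)-Q_1(v=1)=s_1/6$, so $\hat I_1(g_j,v)=\Omega(1)$. Hence $g_jz_i$ is strictly the lightest edge of the triangle $g_jz_iv$, and all $z_i$ are leaves. By maximality, $g_1$ and $g_2$ lie in the component of $v$. So they are either adjacent to each other or both adjacent to $v$.

In the first case, $P_1(g=11)=s+o(1)$. In the second, they are independent given $v$, with equal conditional frequencies up to $o(1)$. Jensen's inequality then gives $P_1(g=11)\ge(\frac{13}{24})^2-o(1)$. In both cases $P_1(A_0)\ge0.29$.

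For a distribution $P$, define
$$R(P)=\frac{P(v=1\mid A_k)}{P(v=0\mid A_k)}.$$
All pair probabilities among $g_1,g_2,v$ are $\Omega(1)$. Hence (6) and (8) give
$$R(P_1)=\Theta\big((1+2\delta)^{-k}\big)=\Theta(L^{11}/\mu).\tag{9}$$

**Step 2: The error persists.** Let $\varepsilon=L^{-5}$. We claim that, for a constant $C$, the following statements hold as long as $c_t\le k$.

1. $P_t(A_{c_t})\ge0.29$.
2. Under $P_t(\,\cdot\mid A_{c_t})$, the bits $z_i$ with $i>c_t$ are independent given $v$. Their frequencies are $\frac12\pm Ct\varepsilon$ given $v=1$ and $\frac12+\delta\pm Ct\varepsilon$ given $v=0$.
3. $|\ln R(P_t)-\ln R(P_1)|\le Ctk\varepsilon$.

Step 1 proves this for $t=1$. Since $Z_{t+1}<0.26$, statement 1 forces $c_{t+1}>c_t$. So only $t\le k+1$ can occur, and $t\varepsilon=o(\delta)$ and $tk\varepsilon=o(1)$. For large $\mu$, the constants hidden below therefore do not depend on $C$.

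Assume the claim up to $t-1$. Write $Q=Q_t$ and $c=c_t$, and suppose that $c\le k$. By (7), the gates and $z_1,\dots,z_{c-1}$ are constant under $Q$, and $z_c,\dots,z_k$ remain independent given $v$. For $i>c$, the conditional frequencies of $z_i$ are those in statement 2 for $t-1$. For $z_c$, both conditional odds are multiplied by $1/u_t\ge1$. Finally, $R(Q)=R(P_{t-1})$.

Thus every pair $(z_i,v)$ with $i\ge c$ has $\psi=-\Theta(\delta)$, and all conditional frequencies of these $z_i$ are at least $\frac12-o(1)$. With $p=Q(v=1)$, we have
$$\frac p{1-p}=R(Q)\prod_{i=c}^k\frac{Q(z_i=1\mid v=0)}{Q(z_i=1\mid v=1)}.\tag{10}$$
The product lies between $1$ and $O((1+2\delta)^k)$. By (9), it follows that $p=\Omega(L^{11}/\mu)$ and $1-p=\Omega(1)$. Hence $\eta/\sqrt p=O(\varepsilon)$. By (3), the probabilities $p$ and $1-p$ are estimated with relative error $O(\varepsilon)$, and all frequencies given $v$ with additive error $O(\varepsilon)$.

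We now determine $G_t$. Let $i\ge c$ satisfy $q_i:=Q(z_i=0)\ge\varepsilon$, as all $i>c$ do. The four values of $(z_i,v)$ have probability $\Omega(p\varepsilon)$. They are therefore estimated with relative error $O(\sqrt\varepsilon)=o(\delta)$, and Lemma 4(a) gives
$$\hat I_t(z_i,v)=\Theta(\delta^2pq_i)=\Omega(L^4/\mu).$$
For $j\ge c$ with $j\ne i$, independence given the bit $v$ yields $\rho(z_i,z_j)=\rho(z_i,v)\rho(v,z_j)$. At least one of $z_i,z_j$ has frequency $\frac12+o(1)$. So Lemma 4(a) and (b) give
$$\hat I_t(z_i,z_j)=O(\delta^4pq_i+L/\mu)=o\big(\hat I_t(z_i,v)\big).$$
All remaining bits are independent of $z_i$. Thus $z_iv$ has positive weight and is strictly the heaviest edge at $z_i$.

Consequently, $G_t$ consists of the edges $z_iv$ for $i>c$ and at most one further edge, which is incident with $z_c$. If $q_c\ge\varepsilon$, this edge is $z_cv$. If $q_c<\varepsilon$, then $z_c=0$ has probability $O(\varepsilon)$ given any value of $v$ or of one $z_i$ with $i>c$, under both $Q$ and $\hat Q_t$. In either case,
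$$P_t(z_c=1\mid\text{all other bits})=(1+O(\varepsilon))\,Q(z_c=1\mid v),$$
and the left side depends on at most one bit.

This gives $P_t(A_c)\ge\frac12-o(1)$, proving statement 1. It also shows that conditioning on $z_c=1$ preserves independence given $v$ and changes each conditional frequency by $O(\varepsilon)$, proving statement 2. Comparing the factors of $R(P_t)$ with those in (10) gives $R(P_t)=e^{O(k\varepsilon)}R(Q)$, proving statement 3.

**Step 3: Extinction.** Let $t_1\le k+2$ be the first iteration with $c_{t_1}>k$. Choose a constant $m$ with $0.6^m<1/(2\Lambda)$, and put $T=\lfloor L^{12}/(8m)\rfloor$.

Consider (a), where $n\ge L^{12}/2$. Any $m$ bits of $y$ that have not yet occurred in a weight are all ones with probability at most $0.6^m<Z_t$. Hence $c_t\le\max\{k,c_{t-1}\}+m$, and so $c_t\le k+n/2$ for all $t\le t_1+T$.

In particular, the weights of the iterations $t_1,\dots,t_1+T$ do not involve $v$. The distribution $Q_{t_1}$ is supported on $A_k$, and under it $v$ has odds $R(P_{t_1-1})$. By (9), statement 3 and (2),
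$$\mu p_{t_1}=O(L^{11}).$$
From then on, the gates and $z$ are constant and $v$ is independent of $y$. Therefore $Q_t(v=1)=p_{t-1}$ for $t_1<t\le t_1+T$. Both conclusions also hold in (b), because there $A_k$ is the set of optima.

Whenever $Q_t(v=1)=p_{t-1}$, Lemma 1 gives $\mu p_t\sim\mathrm{Bin}(\mu,p_{t-1})$. We can thus couple the run with the chain of Lemma 5 so that $X_i=\mu p_{t_1+i}$ for all $i\le T$ in every typical run. Hence $p_{t_1+T}=0$ with probability $1-O(L^{-1/2})-o(1)$. This proves (b) and the bounds on $p_t$ in (a).

In (a), up to time $t_1+T$ at least $n/2$ bits of $y$ are independent with frequency at most $0.6$. The probability that the run is typical and samples the optimum by then is at most $2D\lambda\cdot0.6^{n/2}=o(1)$. Afterwards every sample has $v=0$. This completes (a).

**Step 4: The UMDA.** The distribution $Q_1$ is as in Step 1. All its frequencies are at least $\frac12$, and $P_1(A_0)\ge(\frac{13}{24})^2-o(1)>0.29$. So all later weights have the form (7).

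For $t\ge2$, the distribution $Q_t$ is therefore a product distribution whose frequencies are at least those of $P_{t-1}$. All frequencies stay above $\frac12-2t\eta\ge\frac13$. Since $D\eta=o(1)$,
$$P_t(1^D)\ge(1-O(\eta))^D\,Q_t(1^D)=(1-o(1))\,Q_t(1^D).$$
If $P_{t-1}(1^D)<Z_t$, then $Q_t(1^D)=P_{t-1}(1^D)/Z_t$, and hence $P_t(1^D)\ge3.5\,P_{t-1}(1^D)$. As $P_1(1^D)\ge3^{-D}$, this cannot hold for all $t\in[2..D+1]$. In an iteration with $P_{t-1}(1^D)\ge Z_t$, all selected individuals are optimal. ∎

## 7 Discussion

For univariate EDAs, it suffices to choose $\mu$ somewhat larger than the planned number of iterations [7]. Among fixed chordal graphs, this advice extends to all positions, up to bottlenecks, exactly when the graph is a disjoint union of cliques. Already in a chain, multiplying $\mu$ by four can delay the drift of an inner position by just one iteration. Analyses on flat landscapes cannot reveal this, because there each single frequency follows the same Markov chain as in the UMDA.

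The failure in Theorem 6 does not come from spurious edges. The edges $z_iv$ represent real dependencies, and their parameters are estimated accurately. The error lies in omitting the many weaker dependencies among the $z_i$. The selected distribution has $R(Q_1)=1$, its univariate fit has $R>1$, and its best forest fit has $R=e^{-\Theta(\sqrt k)}$. A model of intermediate expressiveness can thus reverse a preference that both the exact distribution and the univariate model respect.

Our results have several limits. The function in Theorem 6 depends on $\mu$ and $\lambda/\mu$, and we have not optimized the exponents. For $\tau=0$ we prove the loss of the preferred bit, but not the failure on a function with a unique optimum. Margins would allow a lost bit to reappear, and we claim no runtime bound for that setting. Finally, the construction needs a vertex of degree $\Theta(\log^2\mu)$. We do not know whether a learner restricted to chains, such as MIMIC, can lose a preferred bit equally fast.

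## References

1. S. Asmussen, D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika* 70, 1983.
2. S. Baluja, S. Davies. Using optimal dependency-trees for combinatorial optimization. *ICML*, 1997.
3. F. Ben Jedidia, B. Doerr, M. S. Krejca. Estimation-of-distribution algorithms for multi-valued decision variables. arXiv:2302.14420.
4. C. K. Chow, C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory* 14, 1968.
5. B. Doerr, M. Dufay. General univariate estimation-of-distribution algorithms. *PPSN*, 2022. arXiv:2206.11198.
6. B. Doerr, M. S. Krejca. Bivariate estimation-of-distribution algorithms can find an exponential number of optima. *Theor. Comput. Sci.*, 2023. arXiv:2310.04042.
7. B. Doerr, W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Trans. Evol. Comput.* 24, 2020. Numbering as in arXiv:1910.14389.
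8. R. Etxeberria, P. Larrañaga. Global optimization using Bayesian networks. *CIMAF*, 1999.
9. S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
10. P. K. Lehre, P. T. H. Nguyen. On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help. *FOGA*, 2019. arXiv:1907.12438.
11. J. Maynard Smith, J. Haigh. The hitch-hiking effect of a favourable gene. *Genetical Research* 23, 1974.
12. H. Mühlenbein, T. Mahnig, A. Ochoa Rodriguez. Schemata, distributions and graphical models in evolutionary optimization. *J. Heuristics* 5, 1999.
13. H. Mühlenbein, G. Paaß. From recombination of genes to the estimation of distributions I. *PPSN*, 1996.
14. J. L. Shapiro. Diversity loss in general estimation of distribution algorithms. *PPSN*, 2006.
15. Q. Zhang, H. Mühlenbein. On the convergence of a class of estimation of distribution algorithms. *IEEE Trans. Evol. Comput.* 8, 2004.
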